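\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt,topsep=2pt}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\ub}{\bar u}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\Argmin}{Argmin}
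\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title{\sffamily How FISTA escapes to infinity on tame problems without minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
When a convex composite problem has no minimizer, the iterates of FISTA leave every bounded set. We determine where they go, and how fast, for every objective that is definable in an o-minimal structure. The objective may be nonsmooth, extended-valued, and bounded or unbounded below. The iterates of FISTA and of its monotone variant converge in direction, the direction depends on the objective alone, and the iterates are asymptotic to an explicit multiple of the Tikhonov regularization path. This is the analogue, for accelerated convex minimization, of Thom's gradient conjecture at infinity. It follows that $n$ steps of classical FISTA are asymptotically worth $n^2/(4+4\rho)$ proximal gradient steps, where $\rho\in[0,1]$ is the growth exponent of the path. For semialgebraic problems we obtain exact power laws and finite spherical length. The main tool is an asymptotic Euler inequality for definable convex functions.
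\end{abstract}

\section{Introduction}\label{sec:intro}

Throughout the paper,
\begin{equation}
\boxed{\text{$\HH$ is a real Hilbert space,}}
\end{equation}
its inner product and norm are written $\scal{\cdot}{\cdot}$ and $\norm{\cdot}$, and the data of the problem are as follows.

\begin{assumption}\label{a:data}\
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item $f\colon\HH\to\RR$ is a convex function with a $\beta$-Lipschitz gradient, where $\beta>0$.
\item $g\colon\HH\to\left]-\infty,+\infty\right]$ is a proper lower semicontinuous convex function.
\item The step size satisfies $0<\gamma\le1/\beta$.
\end{enumerate}
\end{assumption}

The objective to be minimized and its forward-backward operator are
\begin{equation}
\boxed{h\coloneqq f+g\quad\text{and}\quad T\coloneqq\Prox_{\gamma g}\circ(\Id-\gamma\nabla f).}
\end{equation}
We study Beck and Teboulle's FISTA \cite{BT}, which is Nesterov's method \cite{Nes} when $g=0$, together with its monotone variant MFISTA \cite{BTm}. One recursion describes both.

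\begin{algorithm}[FISTA and MFISTA]\label{alg}
Starting from $y_1\coloneqq x_0\in\HH$, iterate
\begin{equation}
\begin{aligned}
&\text{for }n=1,2,\ldots\\
&\left\lfloor
\begin{array}{ll}
z_n&\coloneqq Ty_n,\\[2pt]
x_n&\coloneqq x_{n-1}+\chi_n(z_n-x_{n-1}),\\[2pt]
y_{n+1}&\coloneqq x_n+\dfrac{\tau_n-\chi_n}{\tau_{n+1}}(z_n-x_{n-1}).
\end{array}\right.
\end{aligned}
\end{equation}
In FISTA, $\chi_n\equiv1$. In MFISTA, $\chi_n=0$ if $h(x_{n-1})\le h(z_n)$, and $\chi_n=1$ otherwise.
\end{algorithm}

\begin{assumption}\label{a:tau}
For every $n\ge1$ we have $1\le\tau_n\le\tau_{n+1}$ and $\tau_{n+1}^2-\tau_n^2\le\tau_{n+1}$, and
\begin{equation}
\boxed{\delta\coloneqq\lim\frac{\tau_{n+1}^2-\tau_n^2}{\tau_{n+1}}\in[0,1]\quad\text{exists.}}
\end{equation}
\end{assumption}

The inequalities are those of \cite[Assumption~4.1]{BBW}. The limit exists for all the usual parameters: it is $1$ for classical FISTA and $0$ for the proximal gradient method (see Example~\ref{ex:tau}).

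If $h$ has a minimizer, then the iterates of classical FISTA converge weakly to one, by recent results of Jang and Ryu \cite{JR} and of Bo\c{t}, Fadili, and Nguyen \cite{BFN}. The opposite case was examined by Bauschke, Bui, and Wang \cite{BBW}, following the continuous-time analysis in \cite{ACPR}. For the usual parameters they proved that $h(x_n)\to\inf h$ and $\norm{x_n}\to+\infty$; see \cite[Theorems~5.5 and~6.1, Proposition~5.8]{BBW}. Their results leave the direction and the speed of escape undetermined. The direction is often the object of interest: in linear classification of separable data, it is the classifier that the algorithm returns.

\emph{Our purpose is to find the leading term of $x_n$ when $h$ has no minimizer.}

Convexity alone does not guarantee a limiting direction (Example~\ref{ex:wild}). We call $h$ \emph{tame} if $\HH=\RR^d$ and the epigraph of $h$ is definable in an o-minimal structure on the real field. This covers all semialgebraic functions, including those with semidefinite or second-order cone constraints, and the functions built from them with exponentials, logarithms, and real powers. Put
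\begin{equation}\label{e:p-lambda}
p(\mu)\coloneqq\Prox_{\mu h}(0)\quad(\mu>0)
\qquad\text{and}\qquad
\lambda_n\coloneqq\gamma(\tau_1^2+\tau_2+\cdots+\tau_n).
\end{equation}
Thus $p$ is the Tikhonov regularization path. If $h$ is tame and has no minimizer, then $p(\mu)/\norm{p(\mu)}$ tends to a unit vector $\ub$, and $\ln\norm{p(\mu)}/\ln\mu$ tends to a number $\rho\in[0,1]$. Both depend on $h$ alone. Our \textbf{main results} concern this setting.
\begin{itemize}
\item Theorem~\ref{t:main} shows that, for both algorithms and every starting point,
\begin{equation}\label{e:headline}
\boxed{\frac{x_n}{\norm{p(\lambda_n)}}\to\big(\rho(1+\delta\rho)\big)^{-\rho}\,\ub,}
\end{equation}
where $0^0\coloneqq1$. The limiting direction therefore exists, and it is unaffected by the starting point, the step size, the momentum, and the splitting $h=f+g$. The theorem also gives the leading term of the function values when $\rho>0$, and of the steps when $\rho\delta>0$.
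\item Corollary~\ref{c:speed} measures the effect of acceleration on each individual problem. If $\delta>0$, then $n$ accelerated steps are asymptotically worth $\delta n^2/(4+4\delta\rho)$ proximal gradient steps.
\item Corollary~\ref{c:sa} treats semialgebraic $h$. There $x_n$ and $h(x_n)$ obey exact power laws with rational exponents, and $(x_n/\norm{x_n})$ has finite length. The step lengths of FISTA tend to $0$ if $\inf h>-\infty$, and to $+\infty$ otherwise.
\end{itemize}

The closest result that we know is due to Sakabe \cite{Sak}. For smooth convex $h$ such that $\dom h^*$ has an element $p^\star$ of minimal norm, it shows that the iterates of Nesterov's method, divided by a multiple of $n^2$, converge to $-p^\star$. That theorem needs no tameness and comes with a rate. It identifies the direction when $p^\star\ne0$, a case in which $\rho=1$. If $p^\star=0$, as happens whenever $\inf h>-\infty$, it gives no direction. Pazy's theorem \cite{Pazy} on nonexpansive iterations has the same limitation. Whether such iterations converge in direction was asked in \cite{BDM} and answered negatively in \cite{Ryu}; see also \cite{DST}.

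For gradient descent on linear classification problems, Ji, Dud\'ik, Schapire, and Telgarsky \cite{JDST} proved that the iterates and the regularization path have the same limiting direction whenever either has one. This extended the maximum-margin theorem of \cite{Sou}, and we borrow the idea of comparing an algorithm with the path. Momentum has been analysed for exponentially tailed losses, either with a constant coefficient \cite{WM} or in specially designed schemes \cite{JST,WHGA}. For gradient flows, convergence of secants is Thom's gradient conjecture, proved in \cite{KMP}. Its version at infinity was proved for semialgebraic potentials in \cite{Gra} and for definable $C^1$ potentials in \cite{DJK}. These theorems allow nonconvex potentials, but they concern first-order flows. To our knowledge, even the existence of $\lim x_n/\norm{x_n}$ is new for FISTA on semialgebraic problems.

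The heart of the paper is the case $\rho\delta>0$, which includes classical FISTA on every semialgebraic problem without minimizers. There the friction is of order $1/n$, and so is the rate at which the shape of $h$ changes along the orbit. Inertia thus survives in the limit, as the constant in \eqref{e:headline} shows. Moreover, an oscillation across a narrowing valley can gain energy, and the path carries no information on the width of the valley. We measure the valley by John ellipsoids and encode its narrowing in a matrix $N$. This leads to an inequality that resembles Euler's identity for homogeneous functions (Proposition~\ref{p:euler}). Convexity forces $N\preceq\Id$, and the friction compensates for this much narrowing when $\delta\le1$. Inequalities of Euler type appear as hypotheses near a minimizer in \cite{ADR}; ours is a consequence of tameness. The Lyapunov function that we build on it is a relative energy in the spirit of Dafermos \cite{Daf}.

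We also record one \textbf{secondary result}. Proposition~\ref{p:weak} shows that MFISTA converges weakly when a minimizer exists. This is the monotone half of \cite[Problem~P3]{BBW}, which was also left open in \cite{WP}; the proof is a short adaptation of \cite{JR,BFN}. Hence, on every tame convex problem, both algorithms converge either to a minimizer or to a direction.

The paper is arranged as follows. Section~\ref{sec:aux} gathers tools on sequences and definable functions. Sections~\ref{sec:one} and~\ref{sec:tau} deal with a single step and with the parameters. The Euler inequality is proved in Section~\ref{sec:path}. Section~\ref{sec:gen} contains estimates that need no tameness, Section~\ref{sec:main} the main theorem, and Section~\ref{sec:cons} its consequences. Open problems are listed in Section~\ref{sec:open}. Routine proofs and the simpler cases $\delta=0$ and $\rho=0$ are in the appendices.

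We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_+\coloneqq\max\{a,0\}$. The words increasing and decreasing are meant in the weak sense, and limits in $\mu$ are taken as $\mu\to+\infty$. Other notation follows \cite{BC}.

\section{Auxiliary results}\label{sec:aux}

\begin{lemma}\label{l:seq}
Let $(a_n)$, $(b_n)$, and $(s_n)$ be real sequences such that $\sum s_n=+\infty$ and, for all large $n$,
\[
0\le s_n\le1\quad\text{and}\quad a_{n+1}\le(1-s_n)a_n+s_nb_n.
\]
Then the following hold:
\begin{enumerate}
\item\label{i:seq1} $\varlimsup a_n\le\varlimsup b_n$.
\item\label{i:seq2} If $\varliminf ns_n>0$ and $b_n=O(n^{-\epsilon})$ for some $\epsilon>0$, then $(a_n)_+=O(n^{-\epsilon'})$ for some $\epsilon'>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:seq}.
\end{proof}

An \emph{o-minimal structure} on the real field assigns to each $k$ a Boolean algebra of subsets of $\RR^k$, called \emph{definable}. Semialgebraic sets are definable, products and coordinate projections of definable sets are definable, and the definable subsets of $\RR$ are the finite unions of points and intervals. A map is definable if its graph is. The semialgebraic sets form such a structure, and there is one in which the exponential function is definable \cite{Wil}.

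\begin{fact}[see \cite{vdD,vdDM}]\label{f:omin}
In an o-minimal structure on the real field, the following hold:
\begin{enumerate}
\item A set described by a first-order formula in finitely many definable sets and real constants is definable. In particular, derivatives of definable maps are definable.
\item\label{i:mono} \emph{(Monotonicity)} A definable real function on $\left]\mu_0,+\infty\right[$ is eventually $C^1$ and monotone. Hence it has a limit in $[-\infty,+\infty]$.
\item\label{i:choice} \emph{(Definable choice)} A definable family of nonempty sets has a definable selection.
\item\label{i:puiseux} A semialgebraic real function on $\left]\mu_0,+\infty\right[$ that is not eventually zero has the form $a\mu^q(1+O(\mu^{-\epsilon}))$, with $a\ne0$, $q\in\mathbb Q$, and $\epsilon>0$.
\end{enumerate}
\end{fact}

\begin{lemma}\label{l:def}
Let $\phi$ be a definable map on $\left]\mu_0,+\infty\right[$. Then the following hold:
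\begin{enumerate}
\item\label{i:def1} If $\phi$ is bounded, then it converges and $\mu\phi'(\mu)\to0$.
\item\label{i:def2} If $\phi$ is real and positive, then $\ind\phi\coloneqq\lim\mu\phi'(\mu)/\phi(\mu)$ exists in $[-\infty,+\infty]$ and equals $\lim\ln\phi(\mu)/\ln\mu$. If it is finite, then $\phi(s\mu)/\phi(\mu)\to s^{\ind\phi}$ for every $s>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By monotonicity, the coordinates of $\phi$ and $\mu\phi'$ have limits, and so does $\mu\phi'/\phi$ in \ref{i:def2}. If a coordinate of $\mu\phi'$ had a nonzero limit, then $\phi$ would be unbounded. This gives \ref{i:def1}. Integrating $\phi'/\phi$ gives \ref{i:def2}.
\end{proof}

\begin{fact}[John \cite{John}]\label{f:john}
If $Q\subseteq\RR^l$ is compact and convex with nonempty interior, then there are a point $c$ and an ellipsoid $\mathcal E$ centred at $0$ such that $c+\mathcal E\subseteq Q\subseteq c+l\mathcal E$.
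\end{fact}

\section{One-step results}\label{sec:one}

The operator $T$ enters our analysis only through the following inequality.

\begin{fact}[Beck--Teboulle; {\cite[Lemma~2.3]{BT}, \cite[Lemma~3.1]{BBW}}]\label{f:key}
For all $w$ and $y$ in $\HH$,
\begin{equation}\label{e:key}
h(Ty)+\frac1{2\gamma}\norm{Ty-w}^2\le h(w)+\frac1{2\gamma}\norm{y-w}^2.
\end{equation}
\end{fact}

From now on, $(x_n)$, $(y_n)$, and $(z_n)$ are generated by either version of Algorithm~\ref{alg}. In both versions, $h(x_n)\le h(z_n)<+\infty$ for $n\ge1$. We set $u_0\coloneqq x_0$ and, for $n\ge1$,
\begin{equation}
\Delta_n\coloneqq z_n-x_{n-1},\quad
u_n\coloneqq x_{n-1}+\tau_n\Delta_n,\quad
m_n\coloneqq\gamma\tau_n^2,\quad
\omega_n\coloneqq m_n-m_{n+1}+\gamma\tau_{n+1}\ge0.
\end{equation}
We also set $\sigma_n\coloneqq h(x_n)+\norm{\Delta_n}^2/(2\gamma)$ for FISTA, and $\sigma_n\coloneqq h(x_n)$ for MFISTA. The next lemma restates \cite[Lemmas~3.2 and~3.3]{BBW} in the form that we need; see also \cite{AC}.

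\begin{lemma}\label{l:one}
Let $n\ge1$. Then the following hold:
\begin{enumerate}
\item\label{i:one1} $u_n-u_{n-1}=\tau_n(z_n-y_n)$ and $x_n=x_{n-1}+(\chi_n/\tau_n)(u_n-x_{n-1})$. Hence $x_n\in\conv\{u_0,\ldots,u_n\}$.
\item\label{i:one2} For every $w\in\dom h$,
\begin{equation}\label{e:lyap}
m_{n+1}\big(h(x_{n+1})-h(w)\big)+\tfrac12\norm{u_{n+1}-w}^2
\le(m_n-\omega_n)\big(h(x_n)-h(w)\big)+\tfrac12\norm{u_n-w}^2.
\end{equation}
\item\label{i:one3} $\sigma_{n+1}\le(1-s)\sigma_n+sh(x_n)$ for every $s\in[0,1/\tau_{n+1}]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The algorithm gives $u_k=x_k+\tau_{k+1}(y_{k+1}-x_k)$ for every $k\ge0$, and \ref{i:one1} follows.

\ref{i:one2}: Apply \eqref{e:key} to $y_{n+1}$ and the point $x_n+(w-x_n)/\tau_{n+1}$, use the convexity of $h$, and multiply by $m_{n+1}$.

\ref{i:one3}: For MFISTA this says that $h(x_{n+1})\le h(x_n)$. For FISTA, \eqref{e:key} applied to $y_{n+1}$ and $x_n$ gives $\sigma_{n+1}-h(x_n)\le((\tau_n-1)/\tau_{n+1})^2(\sigma_n-h(x_n))$, and $((\tau_n-1)/\tau_{n+1})^2\le1-1/\tau_{n+1}\le1-s$.
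\end{proof}

\section{The parameter sequence}\label{sec:tau}

The number $\lambda_n$ in \eqref{e:p-lambda} plays the role of time. We set
\begin{equation}
t_n\coloneqq\frac{\gamma\tau_n}{\lambda_n}
\quad\text{and}\quad
\delta_n\coloneqq t_n\tau_n=\frac{m_n}{\lambda_n},
\end{equation}
so that $\lambda_n=(1-t_{n+1})\lambda_{n+1}$ and $t_n^2=\gamma\delta_n/\lambda_n$.

\begin{lemma}\label{l:tau}
The following hold:
\begin{enumerate}
\item\label{i:tau1} $\lambda_n=m_n+\sum_{k<n}\omega_k\to+\infty$, $0<\delta_n\le1$, and $t_n\le\sqrt{\gamma/\lambda_n}$.
\item\label{i:tau2} $\delta_n\to\delta$, $t_{n+1}/t_n\to1$, and $\delta_{n+1}-\delta_n=o(t_n)$.
\item\label{i:tau3} If $\delta>0$, then $\tau_n\sim\delta n/2$, $\lambda_n\sim\gamma\delta n^2/4$, and $t_n\sim2/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{i:tau1}: The identity follows by induction. The rest follows because $\omega_k\ge0$ and $\lambda_n\ge\gamma n$.

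\ref{i:tau2}: Since $(m_{n+1}-m_n)/(\lambda_{n+1}-\lambda_n)\to\delta$, the Stolz--Ces\`aro theorem gives $\delta_n\to\delta$. Since $0\le\tau_{n+1}-\tau_n\le1$, we have $\tau_{n+1}/\tau_n\to1$, whether or not $(\tau_n)$ is bounded. Also $\lambda_{n+1}/\lambda_n\to1$, so $t_{n+1}/t_n\to1$. Finally,
\[
\delta_{n+1}-\delta_n=t_{n+1}\Big(\frac{\tau_{n+1}^2-\tau_n^2}{\tau_{n+1}}-\delta_n\Big).
\]

\ref{i:tau3}: Because $\tau_{n+1}/\tau_n\to1$, we have $\tau_{n+1}-\tau_n\to\delta/2$.
\end{proof}

\begin{example}\label{ex:tau}
Assumption~\ref{a:tau} holds in the following cases.
\begin{enumerate}
\item\label{i:BT} \cite{BT,Nes} $\tau_1=1$ and $\tau_{n+1}=(1+\sqrt{1+4\tau_n^2})/2$. Here $\delta_n=\delta=1$ and $\tau_{n+1}-\tau_n=1/2+O(1/n)$.
\item\label{i:CD} \cite{CD} $\tau_n=(n+a-1)/a$ with $a\ge2$. Here $\delta=2/a$.
\item The sequences of \cite{AD} with exponent less than $1$ (see \cite[Example~4.6]{BBW}), and every bounded sequence that obeys the inequalities in Assumption~\ref{a:tau}. Here $\delta=0$.
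\end{enumerate}
In cases \ref{i:BT} and \ref{i:CD}, the quantities $t_n$, $t_{n+1}/t_n-1$, $\delta_n-\delta$, and $(\delta_{n+1}-\delta_n)/t_n$ are $O(1/n)$, and $\lambda_n=(\gamma\delta n^2/4)(1+O(n^{-1/2}))$.
\end{example}

\section{The regularization path}\label{sec:path}

This section is about $h$ alone. With $p$ as in \eqref{e:p-lambda}, define
\begin{equation}
\boxed{r(\mu)\coloneqq\norm{p(\mu)},\quad e(\mu)\coloneqq\frac{r(\mu)^2}{\mu},\quad
\varphi(\mu)\coloneqq\min_{x\in\HH}\Big(h(x)+\frac{\norm x^2}{2\mu}\Big)=h(p(\mu))+\frac{e(\mu)}2.}
\end{equation}
The numbers $r(\mu)$ and $e(\mu)$ will be our units of length and of energy. We often omit the argument $\mu$. We also put $h_*\coloneqq\inf h$ if $\inf h>-\infty$, and $h_*\coloneqq0$ otherwise. The first lemma is standard.

\begin{lemma}\label{l:path}
The following hold:
\begin{enumerate}
\item\label{i:path1} $h(x)\ge h(p(\mu))-\scal{p(\mu)}{x-p(\mu)}/\mu$ for all $x\in\HH$ and $\mu>0$.
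\item\label{i:path2} $r(\mu)$ is increasing, while $r(\mu)/\mu$ and $h(p(\mu))$ are decreasing.
\item\label{i:path3} $\varphi'=-e/(2\mu)$, and both $\varphi$ and $h\circ p$ tend to $\inf h$.
\item\label{i:path4} If $\Argmin h\ne\varnothing$, then $r$ is bounded. Otherwise $0<r(\mu)\to+\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

\begin{lemma}\label{l:tame}
Suppose that $h$ is tame and that $\Argmin h=\varnothing$. Then
\begin{equation}
\ub\coloneqq\lim\frac{p(\mu)}{r(\mu)}\quad\text{and}\quad\rho\coloneqq\ind r\in[0,1]
\end{equation}
exist, and the following hold:
\begin{enumerate}
\item\label{i:tame1} $p'=r'(\ub+o(1))$.
\item\label{i:tame2} $\mu e'=(2\mu r'/r-1)e$ and $\mu(h\circ p)'=-(\mu r'/r)e$ for large $\mu$.
\item\label{i:tame3} If $\rho<1/2$, then $\inf h>-\infty$. If $\rho>1/2$, then $\inf h=-\infty$.
\item\label{i:tame4} If $\rho>0$, then $e/(h\circ p-h_*)\to(1-2\rho)/\rho$. If $\rho=0$, then $\varphi-\inf h\sim e/2$.
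\end{enumerate}
\end{lemma}
\begin{proof}
The path is definable, so the limits exist by Lemma~\ref{l:def}, and $\rho\in[0,1]$ by Lemma~\ref{l:path}\ref{i:path2}.

\ref{i:tame1}: As $p$ is unbounded and definable, $p'$ is eventually nonzero, and $p'/\norm{p'}$ tends to a unit vector $v$. Integration shows that $p/r\to v$, so $v=\ub$. Hence $r'=\scal{p'}{p/r}\sim\norm{p'}$.

\ref{i:tame2}: Differentiate $e=r^2/\mu$ and $h\circ p=\varphi-e/2$.

\ref{i:tame3}: We have $\varphi'=-\mu^{2\rho-2+o(1)}$ and $\varphi\to\inf h$.

\ref{i:tame4}: If $\inf h>-\infty$, then $e=2(\varphi-h\circ p)\to0$. Otherwise $h\circ p\to-\infty$. In either case L'H\^opital's rule applies, and both claims follow from \ref{i:tame2} and $\varphi'=-e/(2\mu)$.
\end{proof}

Suppose that $\Argmin h=\varnothing$. For $\mu>0$ and $K\ge1$, set
\begin{equation}
H_\mu(x)\coloneqq\frac{h(x)-h(p(\mu))}{e(\mu)},\qquad
Q_\mu(K)\coloneqq\big\{x\in\HH\bigm|\norm{x-p(\mu)}\le Kr(\mu)\text{ and }H_\mu(x)\le K\big\}.
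\end{equation}
Lemma~\ref{l:path}\ref{i:path1} says that the normalized Bregman distance
\begin{equation}\label{e:D}
D_\mu(x)\coloneqq H_\mu(x)+\frac{\scal{p(\mu)}{x-p(\mu)}}{r(\mu)^2}
\end{equation}
is nonnegative. In particular, $|H_\mu|\le K$ on $Q_\mu(K)$.

The next result is our main tool. It provides an affine vector field $x\mapsto b-Bx$ that is almost constant on $Q_\mu(K)$, and along which $h$ changes at a controlled rate. The constant field $\rho p$ itself would not do, because it may point into a wall of the valley, or out of $\dom h$.

\begin{proposition}[asymptotic Euler inequality]\label{p:euler}
Suppose that $h$ is tame, that $\Argmin h=\varnothing$, and that $\rho>0$. Let $K\ge1$. Then there are a constant $C$, a symmetric matrix $N$ with
\begin{equation}\label{e:N}
0\preceq N\preceq\Id\quad\text{and}\quad N\ub=0,
\end{equation}
and definable maps $\eta(\mu)\in\RR$, $b(\mu)\in\RR^d$, and $B(\mu)\in\RR^{d\times d}$ with $\mu^{-1/4}\le\eta(\mu)\to0$, which have the following property. For all large $\mu$, all $x\in Q_\mu(K)$, and all $t\in[0,\eta]$,
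\begin{equation}\label{e:euler1}
\norm{B-N}\le C\eta,\qquad\norm{b-\rho p}\le C\eta r,\qquad\norm{Nx}\le C\eta r,
\end{equation}
and
\begin{equation}\label{e:euler2}
H_\mu\big(x+t(b-Bx)\big)\le H_\mu(x)-t\big((1-\rho)H_\mu(x)+\rho-C\eta\big).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: ellipsoids.} Let $V$ be the linear subspace parallel to $\aff\dom h$, let $l\ge1$ be its dimension, and let $\BB$ be the closed unit ball of $\RR^l$. Since $H_\mu$ is convex and $H_\mu(p)=0$,
\begin{equation}\label{e:gauge}
(\forall K'\ge1)\quad Q_\mu(K')\subseteq p+K'\big(Q_\mu(1)-p\big).
\end{equation}
The sets $Q_\mu(K')$ exhaust $\dom h$, so the compact convex set $Q_\mu(1)$ has affine hull $\aff\dom h$. By Fact~\ref{f:john} and definable choice, there are a point $c(\mu)$, an orthonormal basis $(\psi_i(\mu))_{i\le l}$ of $V$, and numbers $a_i(\mu)>0$, all definable in $\mu$, such that
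\[
c+A_\mu\BB\subseteq Q_\mu(1)\subseteq c+lA_\mu\BB,
\quad\text{where}\quad A_\mu\xi\coloneqq\sum_{i=1}^la_i(\mu)\xi_i\psi_i(\mu).
\]
In particular, $a_i\le r$ and $\norm c\le2r$. Since $p\in Q_\mu(1)$, \eqref{e:gauge} gives
\begin{equation}\label{e:outer}
(\forall K'\ge1)\quad Q_\mu(K')\subseteq c+2lK'A_\mu\BB.
\end{equation}

\emph{Step 2: the matrix $N$.} Fix a ball $U$ of $\aff\dom h$, of radius $\epsilon_0>0$, on which $h$ is bounded above. Since $h$ has an affine minorant, $-h(p)\le O(r)$. Hence $\sup_UH_\mu\le O(r/e)=O(\mu/r)$. As $\mu/r$ is increasing and $r\to+\infty$, there is a constant $C_0$ such that $C_0\mu/r\ge2$ and $U\subseteq Q_\mu(C_0\mu/r)$ for large $\mu$. Comparing widths in the direction $\psi_i(\mu)$ in \eqref{e:outer}, we get $\epsilon_0\le2lC_0\mu a_i/r$. Thus
\[
\frac{\epsilon_0}{2lC_0\mu}\le\frac{a_i}r\le1,
\quad\text{and therefore}\quad
\nu_i\coloneqq-\ind(a_i/r)\in[0,1].
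\]
The limits $\bar\psi_i\coloneqq\lim\psi_i(\mu)$ form an orthonormal basis of $V$. Put
\[
N\coloneqq\sum_{i=1}^l\nu_i\scal{\cdot}{\bar\psi_i}\bar\psi_i,
\]
so that $0\preceq N\preceq\Id$. For each $i$, either $\nu_i=0$ and $N\psi_i(\mu)\to0$, or $\nu_i>0$ and $a_i/r\to0$. Consequently $\norm{NA_\mu}=o(r)$. By \eqref{e:outer}, the set $N(Q_\mu(K'))$ has diameter $o(r)$ for each fixed $K'$. Now $p(\mu)$ and $p(2\mu)$ lie in $Q_\mu(3)$ by Lemma~\ref{l:path}\ref{i:path2}, and $(p(2\mu)-p(\mu))/r(\mu)\to(2^\rho-1)\ub$. Since $\rho>0$, we obtain $N\ub=0$. It follows that $Np=o(r)$, and so
\begin{equation}\label{e:Nx}
\sup_{x\in Q_\mu(K)}\norm{Nx}=o(r).
\end{equation}

\emph{Step 3: comparison of two scales.} Fix a number $\eta\in\left]0,1/2\right]$, and put $\theta\coloneqq1-\eta^2$ and $\hat\mu\coloneqq(1+\eta)\mu$. Define an affine map $F_\mu$ on $\aff\dom h$ by
\[
F_\mu\big(c(\mu)+A_\mu\xi\big)\coloneqq c(\hat\mu)+\theta^2A_{\hat\mu}\xi.
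\]
We claim that
\begin{equation}\label{e:scales}
\varlimsup_{\mu}\ \sup_{x\in Q_\mu(K)}\big(H_{\hat\mu}(F_\mu x)-\theta^2H_\mu(x)\big)\le1-\theta^2.
\end{equation}
The functions $G_\mu(\xi)\coloneqq H_\mu(c(\mu)+A_\mu\xi)$ are convex and are at most $1$ on $\BB$. For fixed $\xi$, o-minimality shows that $G_\mu(\xi)$ is either eventually $+\infty$ or eventually a definable real function of $\mu$. So $G_\infty(\xi)\coloneqq\lim G_\mu(\xi)$ exists in $[-\infty,+\infty]$.

Take $\mu_j\to+\infty$ and points $c(\mu_j)+A_{\mu_j}\xi_j\in Q_{\mu_j}(K)$ that realize the upper limit in \eqref{e:scales}. By \eqref{e:outer}, we may assume that $\xi_j\to\xi$ and $G_{\mu_j}(\xi_j)\to s\in[-K,K]$. For large $j$,
\[
\theta\xi\in\theta\xi_j+(1-\theta)\BB
\quad\text{and}\quad
\theta^2\xi_j\in\theta(\theta\xi)+(1-\theta)\BB.
\]
By convexity, the first inclusion gives $G_\infty(\theta\xi)\le\theta s+1-\theta$. The second then gives
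\[
\varlimsup_jG_{\hat\mu_j}(\theta^2\xi_j)\le\theta G_\infty(\theta\xi)+1-\theta\le\theta^2s+1-\theta^2,
\]
which proves \eqref{e:scales}.

\emph{Step 4: the vector field for fixed $\eta$.} In this step, the constants in $O(\cdot)$ do not depend on $\eta$, $\mu$, or $x$. The estimates hold for all $x\in Q_\mu(K)$ once $\mu$ exceeds a threshold that depends on $\eta$. By \eqref{e:scales}, $H_{\hat\mu}(F_\mu x)\le H_\mu(x)+O(\eta^2)$. By Lemma~\ref{l:tame}\ref{i:tame2},
\[
\frac{e(\hat\mu)}{e(\mu)}\to(1+\eta)^{2\rho-1}
\quad\text{and}\quad
H_\mu(p(\hat\mu))\to-\rho\int_1^{1+\eta}s^{2\rho-2}\,ds.
\]
Hence
\[
H_\mu(F_\mu x)=H_\mu(p(\hat\mu))+\frac{e(\hat\mu)}{e(\mu)}H_{\hat\mu}(F_\mu x)
\le\big(1+(2\rho-1)\eta\big)H_\mu(x)-\rho\eta+O(\eta^2).
\]
Put $\widetilde F_\mu x\coloneqq(1-\rho\eta)F_\mu x+\rho\eta p$. Convexity and $H_\mu(p)=0$ yield
\begin{equation}\label{e:Ftilde}
H_\mu(\widetilde F_\mu x)\le(1-\rho\eta)H_\mu(F_\mu x)
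\le H_\mu(x)-\eta\big((1-\rho)H_\mu(x)+\rho\big)+O(\eta^2).
\end{equation}
We have $F_\mu x=c(\hat\mu)+M(x-c(\mu))$, where
\[
M\coloneqq\theta^2\sum_{i=1}^l\frac{a_i(\hat\mu)}{a_i(\mu)}\scal{\cdot}{\psi_i(\mu)}\psi_i(\hat\mu)
\to\theta^2\sum_{i=1}^l(1+\eta)^{\rho-\nu_i}\scal{\cdot}{\bar\psi_i}\bar\psi_i.
\]
Thus $M=(1+\rho\eta)P_V-\eta N+O(\eta^2)$, where $P_V$ is the projector onto $V$. Define
\[
B\coloneqq\frac{P_V-(1-\rho\eta)M}\eta
\quad\text{and}\quad
b\coloneqq\frac{\widetilde F_\mu c-c}\eta+Bc.
\]
Then $\widetilde F_\mu x=x+\eta(b-Bx)$ and $B=N+O(\eta)$. The bounded definable map $c/r$ converges, so $c(\hat\mu)=(1+\eta)^\rho c(\mu)+o(r)$. Therefore $\widetilde F_\mu c-c=\rho\eta p+O(\eta^2r)$. Since $c\in Q_\mu(K)$, \eqref{e:Nx} gives $Bc=O(\eta r)$, and so $b=\rho p+O(\eta r)$. In view of \eqref{e:Nx} and \eqref{e:Ftilde}, we have proved \eqref{e:euler1}, and \eqref{e:euler2} for $t=\eta$, with a constant $C$ that does not depend on $\eta$. By convexity, \eqref{e:euler2} holds for all $t\in[0,\eta]$.

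\emph{Step 5: letting $\eta$ tend to $0$.} Fix this $C$. Let $\Omega_\mu$ be the set of all triples $(\eta,b,B)$ with $\mu^{-1/4}\le\eta\le1/2$ that satisfy \eqref{e:euler1} and \eqref{e:euler2} for all $x\in Q_\mu(K)$ and $t\in[0,\eta]$. This family is definable. By Step~4, each fixed $\eta\in\left]0,1/2\right]$ occurs in $\Omega_\mu$ for all large $\mu$. Hence the infimum $\eta_0(\mu)>0$ of the first coordinate on $\Omega_\mu$ tends to $0$. It remains to select, definably in $\mu$, a triple in $\Omega_\mu$ with $\eta\le2\eta_0(\mu)$.
\end{proof}

\section{FISTA and MFISTA on general problems}\label{sec:gen}

Tameness is not assumed in this section. We first show that the iterates live on the scale of the path.

\begin{proposition}\label{p:apriori}
Set $R_n\coloneqq1+r(\lambda_n)$. Then there is a constant $C$ such that, for every $n\ge1$,
\begin{equation}
\norm{u_n}\le CR_n,\qquad\norm{x_n}\le CR_n,\qquad h(x_n)-h(p(\lambda_n))\le CR_n^2/\lambda_n.
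\end{equation}
\end{proposition}
\begin{proof}
Below, $C_1,C_2,\ldots$ do not depend on $n$. Fix $n$, and put $w\coloneqq p(\lambda_n)$ and $U_n\coloneqq\max_{0\le k\le n}\norm{u_k}$. By Lemma~\ref{l:one}\ref{i:one1}, $\norm{x_k}\le U_n$ for $k\le n$. So Lemma~\ref{l:path}\ref{i:path1} gives
\[
\pi_k\coloneqq h(x_k)-h(w)+R_nU_n/\lambda_n\ge0\qquad(1\le k\le n).
\]
Since $h$ has a continuous affine minorant, $-h(w)\le C_1R_n$. Summing \eqref{e:lyap} and using Lemma~\ref{l:tau}\ref{i:tau1}, we get
\begin{equation}\label{e:summed}
\begin{aligned}
m_n\pi_n+\sum_{k<n}\omega_k\pi_k+\tfrac12\norm{u_n-w}^2
&\le m_1\big(h(x_1)-h(w)\big)+\tfrac12\norm{u_1-w}^2+R_nU_n\\
&\le C_2R_n^2+R_nU_n.
\end{aligned}
\end{equation}
Hence $\norm{u_n}^2\le C_3R_n^2+4R_nU_n$. The right side increases with $n$, so $U_n^2\le\norm{x_0}^2+C_3R_n^2+4R_nU_n$. It follows that $U_n\le C_4R_n$. This proves the first two bounds, and shows that the right side of \eqref{e:summed} is $O(R_n^2)$.

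If $\delta>0$, then $\inf m_n/\lambda_n>0$, and the third bound follows from \eqref{e:summed}. If $\delta=0$, choose $n_0$ such that $\gamma\tau_{k+1}\le2\omega_k$ for $k\ge n_0$. Lemma~\ref{l:one}\ref{i:one3} with $s=t_{k+1}=\delta_{k+1}/\tau_{k+1}$ gives $\lambda_{k+1}\sigma_{k+1}\le\lambda_k\sigma_k+\gamma\tau_{k+1}h(x_k)$. Thus, for $n>n_0$,
\[
\lambda_n\big(h(x_n)-h(w)\big)\le\lambda_n\big(\sigma_n-h(w)\big)
\le\lambda_{n_0}\big(\sigma_{n_0}-h(w)\big)+2\sum_{k=n_0}^{n-1}\omega_k\pi_k\le C_5R_n^2.\qedhere
\]
\end{proof}

For FISTA, the following argument is that of \cite{JR,BFN}. We only add a case distinction that accounts for rejected steps.

\begin{proposition}\label{p:weak}
Suppose that $\Argmin h\ne\varnothing$. Then, for FISTA as well as for MFISTA, $(x_n)$ converges weakly to a minimizer of $h$.
\end{proposition}
\begin{proof}
By Proposition~\ref{p:apriori} and Lemma~\ref{l:path}, $(u_n)$ and $(x_n)$ are bounded and $h(x_n)\to\min h$. Let $w$ and $w'$ be weak sequential cluster points of $(x_n)$. Both are minimizers. By \eqref{e:lyap}, the nonnegative sequence $m_n(h(x_n)-\min h)+\frac12\norm{u_n-w}^2$ decreases, and likewise for $w'$. Subtracting, we see that $\scal{u_n}{w-w'}$ converges.

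Recall that $x_n=(1-s_n)x_{n-1}+s_nu_n$, where $s_n\coloneqq\chi_n/\tau_n\in[0,1]$. If $\sum s_n<+\infty$, then $\sum\norm{x_n-x_{n-1}}<+\infty$, so $w=w'$. Otherwise, Lemma~\ref{l:seq}\ref{i:seq1} applied to $\pm\scal{x_n}{w-w'}$ shows that $\scal{x_n}{w-w'}$ converges. Its limit equals both $\scal w{w-w'}$ and $\scal{w'}{w-w'}$, so again $w=w'$.
\end{proof}

\section{FISTA and MFISTA on tame problems without minimizers}\label{sec:main}

We can now prove the main result.

\begin{theorem}\label{t:main}
Suppose that $h$ is tame and that $\Argmin h=\varnothing$. Let $\ub$ and $\rho$ be as in Lemma~\ref{l:tame}, and set
\begin{equation}
\kappa\coloneqq\rho(1+\delta\rho).
\end{equation}
Then the following hold, for FISTA as well as for MFISTA:
\begin{enumerate}
\item\label{i:main1} $x_n/r(\lambda_n)\to\kappa^{-\rho}\ub$, where $0^0\coloneqq1$. In particular, $x_n/\norm{x_n}\to\ub$.
\item\label{i:main2} If $\rho>0$, then $h(x_n)-h_*\sim h(p(\lambda_n/\kappa))-h_*$.
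\item\label{i:main3} If $\rho\delta>0$, then $n(z_n-x_{n-1})/\norm{x_n}\to2\rho\ub$, and the set $\{n\mid\chi_n=0\}$ has density zero.
\end{enumerate}
\end{theorem}

\begin{proof}
The case $\rho=0$ is treated in Appendix~\ref{app:rho}. Suppose that $\rho>0$. Put $\mu_n\coloneqq\lambda_n/\kappa$, let $p_n$, $r_n$, and $e_n$ be the values of $p$, $r$, and $e$ at $\mu_n$, and set
\[
H_n\coloneqq H_{\mu_n}(x_n)\quad\text{and}\quad D_n\coloneqq D_{\mu_n}(x_n)\ge0.
\]
By Lemma~\ref{l:path}, $1+r(\lambda_n)=O(r_n)$ and $h(p(\lambda_n))-h(p_n)\le r(\lambda_n)r_n/\lambda_n=O(e_n)$. Hence Proposition~\ref{p:apriori} provides $K\ge1$ such that
\begin{equation}\label{e:inQ}
(\forall n\ge1)\quad x_n\in Q_{\mu_n}(K)\quad\text{and}\quad\norm{u_n}\le Kr_n.
\end{equation}
We shall prove that
\begin{equation}\label{e:goal}
x_n/r_n\to\ub\quad\text{and}\quad H_n\to0.
\end{equation}
This gives \ref{i:main1}, because $r_n/r(\lambda_n)\to\kappa^{-\rho}$. It gives \ref{i:main2}, because $e_n/(h(p_n)-h_*)$ is eventually bounded by Lemma~\ref{l:tame}\ref{i:tame4}. For $\delta=0$, \eqref{e:goal} is proved in Appendix~\ref{app:delta}. From now on, $\delta>0$ and $n$ is large.

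\emph{Step 1: increments along the path.} Take $N$, $\eta$, $b$, and $B$ from Proposition~\ref{p:euler} for this $K$, and write $b_n\coloneqq b(\mu_n)$ and $B_n\coloneqq B(\mu_n)$. The definable maps $B$ and $b/r$ are bounded for large $\mu$. So, by Lemma~\ref{l:def}, the definable function
\[
\ve(\mu)\coloneqq\eta+\norm{p/r-\ub}+|\mu r'/r-\rho|+\mu\norm{B'}+\mu\norm{(b/r)'}
\]
tends to $0$. By Lemma~\ref{l:tau}, so does
\begin{equation}\label{e:eps}
\ve_n\coloneqq\sup_{\mu\ge\mu_{n-1}}\ve(\mu)+t_n+\Big|\frac{t_{n+1}}{t_n}-1\Big|+|\delta_n-\delta|+\frac{|\delta_{n+1}-\delta_n|}{t_n}.
\end{equation}
Both $\ln(\mu_n/\mu_{n-1})$ and $\ln(\mu_{n+1}/\mu_n)$ equal $t_n+O(t_n\ve_n)$. Integrating over the corresponding intervals and using Lemma~\ref{l:tame}\ref{i:tame2}, we obtain
\begin{equation}\label{e:incr}
\begin{aligned}
r_{n-1}/r_n&=1-\rho t_n+O(t_n\ve_n),&
e_n/e_{n+1}&=1-(2\rho-1)t_n+O(t_n\ve_n),\\
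H_{\mu_n}(p_{n+1})&=-\rho t_n+O(t_n\ve_n),&
B_n-B_{n-1}&=O(t_n\ve_n).
\end{aligned}
\end{equation}
In the same way, and by \eqref{e:euler1},
\begin{equation}\label{e:incrb}
\frac{b_n-b_{n-1}}{r_n}
=\Big(\frac{b_n}{r_n}-\frac{b_{n-1}}{r_{n-1}}\Big)+\Big(1-\frac{r_{n-1}}{r_n}\Big)\frac{b_{n-1}}{r_{n-1}}
=\rho^2t_n\ub+O(t_n\ve_n).
\end{equation}

\emph{Step 2: relative velocity and position.} Define
\begin{equation}
Z_n\coloneqq b_n-B_nx_n,\qquad
v_n\coloneqq\frac1{r_n}\Big(\frac{\Delta_n}{t_n}-Z_{n-1}\Big),\qquad
\zeta_n\coloneqq\frac{x_{n-1}}{r_{n-1}}-\ub.
\end{equation}
By \eqref{e:euler1} and \eqref{e:inQ}, both $Z_n/r_n$ and $Z_{n-1}/r_n$ equal $\rho\ub+O(\ve_n)$. Since $\Delta_n/t_n=(u_n-x_{n-1})/\delta_n$ and $\delta>0$, \eqref{e:inQ} shows that $(v_n)$, $(\zeta_n)$, and $(H_n)$ are bounded. Moreover,
\begin{equation}\label{e:Delta}
\Delta_n/r_n=t_n(v_n+\rho\ub)+O(t_n\ve_n).
\end{equation}
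Dividing $x_n=x_{n-1}+\chi_n\Delta_n$ by $r_n$, we get
\begin{equation}\label{e:zeta}
\zeta_{n+1}=(1-\rho t_n)\zeta_n+t_n\big(\chi_nv_n-(1-\chi_n)\rho\ub\big)+O(t_n\ve_n).
\end{equation}
Next, $Z_n-Z_{n-1}=(b_n-b_{n-1})-(B_n-B_{n-1})x_{n-1}-\chi_nB_n\Delta_n$. Since $B_n=N+O(\ve_n)$ and $N\ub=0$, it follows from \eqref{e:incr}, \eqref{e:incrb}, and \eqref{e:Delta} that
\begin{equation}\label{e:Z}
(Z_n-Z_{n-1})/r_n=t_n(\rho^2\ub-\chi_nNv_n)+O(t_n\ve_n).
\end{equation}

\emph{Step 3: the energy.} Set
\[
E_n\coloneqq\kappa H_n+\frac{\delta_n}2\norm{v_n}^2
\quad\text{and}\quad
w_n\coloneqq x_n+t_{n+1}Z_n.
\]
Then $z_{n+1}-w_n=t_{n+1}r_{n+1}v_{n+1}$ and $t_{n+1}^2r_{n+1}^2/\gamma=\delta_{n+1}e_{n+1}/\kappa$. Apply \eqref{e:key} to $y_{n+1}$ and $w_n$, subtract $h(p_{n+1})$, and multiply by $\kappa/e_n=\lambda_n/r_n^2$. Since $h(x_{n+1})\le h(z_{n+1})$, the result is
\begin{equation}\label{e:E1}
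\frac{e_{n+1}}{e_n}E_{n+1}\le\kappa\big(H_{\mu_n}(w_n)-H_{\mu_n}(p_{n+1})\big)
+\frac{\lambda_n}{2m_{n+1}}\Big\lVert\frac{\tau_{n+1}(y_{n+1}-w_n)}{r_n}\Big\rVert^2.
\end{equation}
We have $t_{n+1}\le\sqrt{\gamma/\lambda_{n+1}}\le\mu_n^{-1/4}\le\eta(\mu_n)$, so \eqref{e:euler2} applies to $w_n$. With \eqref{e:incr}, it bounds the first term on the right of \eqref{e:E1} by
\begin{equation}\label{e:E2}
\kappa H_n-t_n\kappa(1-\rho)H_n+O(t_n\ve_n).
\end{equation}
For the second term, we use $\tau_n\Delta_n=\delta_n(r_nv_n+Z_{n-1})$ to write
\begin{align*}
\tau_{n+1}(y_{n+1}-w_n)&=(\tau_n-\chi_n)\Delta_n-\delta_{n+1}Z_n\\
&=\delta_nr_nv_n-\chi_n\Delta_n-\delta_n(Z_n-Z_{n-1})-(\delta_{n+1}-\delta_n)Z_n\\
&=r_n\big(\delta_nv_n-t_nq_n+O(t_n\ve_n)\big),
\end{align*}
where, by \eqref{e:Delta} and \eqref{e:Z},
\[
q_n\coloneqq\chi_n(v_n-\delta Nv_n)+(\chi_n\rho+\delta\rho^2)\ub.
\]
Also $\lambda_n/m_{n+1}=(1-t_{n+1})/\delta_{n+1}=(1-t_n)/\delta_n+O(t_n\ve_n)$. Hence the second term equals
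\begin{equation}\label{e:E3}
\frac{\delta_n}2\norm{v_n}^2-t_n\Big(\frac\delta2\norm{v_n}^2+\scal{v_n}{q_n}\Big)+O(t_n\ve_n).
\end{equation}
Insert \eqref{e:E2} and \eqref{e:E3} into \eqref{e:E1}, and multiply by $e_n/e_{n+1}$. By \eqref{e:incr}, we obtain
\begin{equation}\label{e:E4}
E_{n+1}\le E_n-t_n\big(\kappa\rho H_n+\delta\rho\norm{v_n}^2+\scal{v_n}{q_n}\big)+O(t_n\ve_n).
\end{equation}

\emph{Step 4: the Lyapunov function.} Set $L_n\coloneqq E_n+\kappa\scal{\zeta_n}\ub$. By \eqref{e:D} and \eqref{e:zeta}, we have $D_n=H_n+\scal{\zeta_n}\ub+O(\ve_n)$. Therefore
\begin{equation}\label{e:L}
L_n=\kappa D_n+\frac\delta2\norm{v_n}^2+O(\ve_n).
\end{equation}
Combining \eqref{e:E4} with \eqref{e:zeta} gives $L_{n+1}\le(1-\rho t_n)L_n-t_n\Gamma_n+O(t_n\ve_n)$, where
\[
\Gamma_n\coloneqq\frac{\delta\rho}2\norm{v_n}^2+\scal{v_n}{q_n}-\kappa\chi_n\scal{v_n}\ub+\kappa\rho(1-\chi_n).
\]
If $\chi_n=1$, then the terms that are linear in $v_n$ cancel because $\kappa=\rho+\delta\rho^2$. As $\delta N\preceq\Id$, we are left with
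\[
\Gamma_n=\frac{\delta\rho}2\norm{v_n}^2+\scal{v_n}{v_n-\delta Nv_n}\ge0.
\]
If $\chi_n=0$, then
\[
\Gamma_n=\frac{\delta\rho}2\norm{v_n+\rho\ub}^2+\rho^2+\frac{\delta\rho^3}2\ge\rho^2.
\]
In both cases,
\begin{equation}\label{e:rec1}
L_{n+1}\le(1-\rho t_n)L_n-\rho^2t_n(1-\chi_n)+O(t_n\ve_n).
\end{equation}
Taking norms in \eqref{e:zeta}, multiplying by $\rho$, and adding \eqref{e:rec1}, we also get
\begin{equation}\label{e:rec2}
L_{n+1}+\rho\norm{\zeta_{n+1}}\le(1-\rho t_n)\big(L_n+\rho\norm{\zeta_n}\big)+\rho t_n\norm{v_n}+O(t_n\ve_n).
\end{equation}

\emph{Step 5: conclusion.} Since $t_n\sim2/n$, Lemma~\ref{l:seq}\ref{i:seq1} and \eqref{e:rec1} give $\varlimsup L_n\le0$. By \eqref{e:L}, this forces $D_n\to0$, $v_n\to0$, and $L_n\to0$. The same lemma and \eqref{e:rec2} then give $\zeta_n\to0$. Hence $H_n\to0$, and \eqref{e:goal} is proved.

The first claim in \ref{i:main3} now follows from \eqref{e:Delta}. Finally, summing \eqref{e:rec1} over $j\le n\le2j$ shows that $\sum_{n=j}^{2j}t_n(1-\chi_n)\to0$ as $j\to+\infty$. So only $o(j)$ of these steps are rejected, and the second claim follows.
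\end{proof}

\section{Consequences and examples}\label{sec:cons}

In the next three corollaries, $h$ is tame, $\Argmin h=\varnothing$, and we keep the notation of the preceding proof.

\begin{corollary}[exact speed-up]\label{c:speed}
Suppose that $\delta>0$, and set
\[
j_n\coloneqq\Big\lceil\frac{\delta n^2}{4(1+\delta\rho)}\Big\rceil.
\]
Then $\norm{x_n-T^{j_n}x_0}=o(\norm{x_n})$. If $\rho>0$, then also $h(x_n)-h_*\sim h(T^{j_n}x_0)-h_*$.
\end{corollary}
\begin{proof}
The sequence $(T^jx_0)$ is FISTA with $\tau_j\equiv1$, for which the limit in Assumption~\ref{a:tau} is $0$ and the time is $\gamma j$. If $\rho=0$, then $r(\gamma j_n)\sim r(\lambda_n)$ and Theorem~\ref{t:main}\ref{i:main1} applies. If $\rho>0$, then $\tilde\mu_n\coloneqq\gamma j_n/\rho\sim\mu_n$ by Lemma~\ref{l:tau}\ref{i:tau3}. By Lemma~\ref{l:tame}, $r(\tilde\mu_n)\sim r_n$ and $h(p(\tilde\mu_n))-h(p_n)=o(e_n)=o(|h(p_n)-h_*|)$. Now apply Theorem~\ref{t:main}\ref{i:main1} and~\ref{i:main2} to both sequences.
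\end{proof}

The factor $\delta/(1+\delta\rho)$ increases with $\delta$, so it is largest for the parameters of Beck and Teboulle. The exponent $\rho$ need not be known in advance, since it can be read off from a single run.

\begin{corollary}\label{c:read}
Consider FISTA, and suppose that $\rho\delta>0$. Then
\begin{equation}
\frac{n\norm{x_n-x_{n-1}}}{\norm{x_n}}\to2\rho
\quad\text{and}\quad
\frac{\norm{x_n-x_{n-1}}^2}{\gamma\,(h(x_n)-h_*)}\to\frac{\delta(1-2\rho)}{1+\delta\rho}.
\end{equation}
\end{corollary}
\begin{proof}
The first limit is Theorem~\ref{t:main}\ref{i:main3}. By \eqref{e:Delta}, $\norm{\Delta_n}^2/\gamma\sim\rho^2t_n^2r_n^2/\gamma\sim\rho^2\delta e_n/\kappa$. Combine this with Theorem~\ref{t:main}\ref{i:main2} and Lemma~\ref{l:tame}\ref{i:tame4}.
\end{proof}

Thus, when $0<\rho<1/2$, the last two iterates yield an asymptotically exact estimate of the gap $h(x_n)-\inf h$.

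\begin{corollary}[semialgebraic problems]\label{c:sa}
Suppose that $h$ is semialgebraic, and that $(\tau_n)$ is as in Example~\ref{ex:tau}\ref{i:BT} or~\ref{i:CD}. Then the following hold:
\begin{enumerate}
\item\label{i:sa1} $\rho$ is rational. It lies in $\left]0,1/2\right[$ if $\inf h>-\infty$, and in $\left]1/2,1\right]$ otherwise.
\item\label{i:sa2} There are $a>0$, independent of $x_0$, and $\epsilon>0$ such that
\[
x_n=an^{2\rho}\big(\ub+O(n^{-\epsilon})\big)
\quad\text{and}\quad
h(x_n)-h_*\sim\frac{4\rho^2(1+\delta\rho)a^2}{\gamma\delta(1-2\rho)}\,n^{4\rho-2}.
\]
\item\label{i:sa3} $\sum_{n\ge n_0}\big\lVert x_n/\norm{x_n}-x_{n-1}/\norm{x_{n-1}}\big\rVert<+\infty$ for large $n_0$.
\item\label{i:sa4} For FISTA, $\norm{x_n-x_{n-1}}\sim2\rho an^{2\rho-1}$. This tends to $0$ if $\inf h>-\infty$, and to $+\infty$ otherwise.
\end{enumerate}
\end{corollary}
\begin{proof}
We work in the structure of semialgebraic sets, and $\epsilon>0$ may decrease from line to line.

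\ref{i:sa1}: By Fact~\ref{f:omin}\ref{i:puiseux}, $r(\mu)=a_0\mu^\rho(1+O(\mu^{-\epsilon}))$ with $a_0>0$ and $\rho\in\mathbb Q$. Since $r\to+\infty$, we have $\rho>0$. If $\rho=1/2$, then Lemma~\ref{l:tame}\ref{i:tame2} gives $h(p(\mu))\sim-(a_0^2/2)\ln\mu$, contrary to Fact~\ref{f:omin}\ref{i:puiseux}. Now use Lemma~\ref{l:tame}\ref{i:tame3}.

\ref{i:sa2}: The function $\ve(\mu)$ is semialgebraic and tends to $0$. By Fact~\ref{f:omin}\ref{i:puiseux} and Example~\ref{ex:tau}, $\ve_n=O(n^{-\epsilon})$. Lemma~\ref{l:seq}\ref{i:seq2}, \eqref{e:rec1}, and \eqref{e:L} show that $L_n$ and $v_n$ are $O(n^{-\epsilon})$. The same lemma and \eqref{e:rec2} then give $\zeta_n=O(n^{-\epsilon})$. This is the first formula, with $a=a_0(\gamma\delta/(4\kappa))^\rho$. The second follows from $h(x_n)-h_*\sim\rho e_n/(1-2\rho)$ and $e_n=\kappa r_n^2/\lambda_n$.

\ref{i:sa3}: The $n$th term vanishes if $\chi_n=0$. If $\chi_n=1$, it is $O(\norm{\zeta_{n+1}-\zeta_n})$, which is $O(n^{-1-\epsilon})$ by \eqref{e:zeta}.

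\ref{i:sa4}: Combine \ref{i:sa1}, \ref{i:sa2}, and Corollary~\ref{c:read}.
\end{proof}

\begin{remark}
That $x_n-x_{n-1}\to0$ when $\inf h>-\infty$ is \cite[Theorem~5.5(iii)]{BBW}, and \cite[Example~5.7]{BBW} shows that the steps blow up for a linear objective. Item~\ref{i:sa4} supplies the rate in the first statement. It also shows that the behaviour in that example occurs on every semialgebraic problem that is unbounded below.
\end{remark}

\begin{example}[two sets with an unattained gap]
Let $S_1,S_2\subseteq\RR^d$ be nonempty, closed, convex, and semialgebraic, and suppose that the distance between them is not attained. Take $f=\frac12d_{S_1}^2$, $g=\iota_{S_2}$, and $\gamma=1$. Then $T=P_{S_2}P_{S_1}$, and Corollary~\ref{c:sa} applies. For instance, let $S_1=\RR\times\{0\}$ and $S_2=\{(s,t)\mid s>0,\ st\ge1\}$. Then $p(\mu)=((1+\mu)^{1/4},(1+\mu)^{-1/4})$, so $\ub=(1,0)$ and $\rho=1/4$. For alternating projections and for classical FISTA, Theorem~\ref{t:main} gives, respectively,
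\[
\frac{T^nx_0}{(4n)^{1/4}}\to(1,0)
\quad\text{and}\quad
\frac{x_n}{(4n^2/5)^{1/4}}\to(1,0).
\]
\end{example}

\begin{example}[linear classification]
Let $h(x)=\sum_{i=1}^k\ell(\scal{a_i}x)$, where the loss $\ell$ is definable, convex, and strictly decreasing to $0$, and has a Lipschitz derivative. Suppose that the data are separable, i.e., some $x$ satisfies $\scal{a_i}x>0$ for all $i$. Then Nesterov's method, gradient descent, and the regularization path have the same limiting direction. For the logistic loss this is the maximum-margin direction, while for polynomially tailed losses its margin can be much smaller \cite[Section~3.1]{JDST}. Acceleration changes the limit in neither case.
\end{example}

The last example follows the idea of the constructions in \cite{Ryu,DST}.

\begin{example}[tameness cannot be omitted]\label{ex:wild}
Let $\HH=\RR^2$, $g=0$, and $\beta=1$, and fix $x_0$, $\gamma$, $(\tau_n)$, and one of the two algorithms. We construct separable, piecewise quadratic convex functions $f_j$ whose gradient is $1$-Lipschitz and equals $-c_j$ when both coordinates are large. Here $c_0=(1,1)$, and $c_{j+1}$ arises from $c_j$ by halving the first or the second coordinate, alternately. Start with $f_0=-\scal{c_0}\cdot$.

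For $f_j$ we have $p(\mu)=\mu c_j$ for large $\mu$. By Theorem~\ref{t:main}, there is $n_j>j$ such that $x_{n_j}/\norm{x_{n_j}}$ is within $2^{-j}$ of $c_j/\norm{c_j}$. To obtain $f_{j+1}$, let the relevant partial derivative rise with slope $1$ to its new final value. Do this to the right of $j$, of all earlier changes, and of all coordinates of the points generated up to step $n_j$. The functions $f_j$ converge to a convex function with a $1$-Lipschitz gradient, on which the first $n_j$ steps agree with those for $f_j$. For this function, $x_n/\norm{x_n}$ clusters at both $(1,1)/\sqrt2$ and $(1,2)/\sqrt5$.
\end{example}

\section{Open problems}\label{sec:open}

Our arguments leave the following questions unanswered for tame $h$ without minimizers.
\begin{enumerate}[label=\textbf{P\arabic*}]
\item Does $x_n/\norm{x_n}\to\ub$ remain true if the limit in Assumption~\ref{a:tau} fails to exist?
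\item Does Corollary~\ref{c:sa}\ref{i:sa3} hold in every o-minimal structure, as it does for gradient flows \cite{DJK}?
\item Does $\scal{x_n}w$ have a limit in $[-\infty,+\infty]$ for every $w$ orthogonal to $\ub$?
\end{enumerate}

\appendix
\section*{Appendices}

\section{}\label{app:seq}
\begin{proof}[Proof of Lemma~\ref{l:seq}]
\ref{i:seq1}: If $b>\varlimsup b_n$, then eventually $(a_{n+1}-b)_+\le(1-s_n)(a_n-b)_+$. Hence $(a_n-b)_+\to0$.

\ref{i:seq2}: Take $\epsilon'\in\left]0,\epsilon\right]$ with $2\epsilon'<\varliminf ns_n$. Choose a large $n_0$, and then $C>0$ such that $a_{n_0}\le Cn_0^{-\epsilon'}$ and $b_n\le Cn^{-\epsilon'}/2$ for $n\ge n_0$. If $a_n\le Cn^{-\epsilon'}$ for some $n\ge n_0$, then
\[
a_{n+1}\le C(1-s_n/2)n^{-\epsilon'}\le C(1-\epsilon'/n)n^{-\epsilon'}\le C(n+1)^{-\epsilon'}.
\]
The claim follows by induction.
\end{proof}

\section{}\label{app:path}
\begin{proof}[Proof of Lemma~\ref{l:path}]
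Item \ref{i:path1} is the inclusion $-p(\mu)/\mu\in\partial h(p(\mu))$. Let $\mu<\nu$.

\ref{i:path2}: The Cauchy--Schwarz inequality and the monotonicity of $\partial h$ give
\[
\Big(\frac{r(\mu)}\mu-\frac{r(\nu)}\nu\Big)\big(r(\mu)-r(\nu)\big)
\le\Big\langle\frac{p(\mu)}\mu-\frac{p(\nu)}\nu\Bigm|p(\mu)-p(\nu)\Big\rangle\le0.
\]
Hence $r(\mu)\le r(\nu)\le(\nu/\mu)r(\mu)$. By the minimality of $p(\nu)$, it follows that $h(p(\nu))\le h(p(\mu))$.

\ref{i:path3}: By minimality, $\varphi(\mu)-\varphi(\nu)$ lies between $\frac12(\mu^{-1}-\nu^{-1})r(\mu)^2$ and $\frac12(\mu^{-1}-\nu^{-1})r(\nu)^2$. As $r$ is continuous by \ref{i:path2}, this gives $\varphi'$. Moreover, $\inf h\le h(p(\mu))\le\varphi(\mu)\le h(w)+\norm w^2/(2\mu)$ for every $w$.

\ref{i:path4}: If $w\in\Argmin h$, then $r\le\norm w$. Conversely, if $r$ is bounded, then every weak sequential cluster point of the path minimizes $h$, by \ref{i:path3}. Finally, $p(\mu)=0$ implies $0\in\partial h(0)$.
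\end{proof}

\section{}\label{app:delta}

The two remaining cases of Theorem~\ref{t:main} use the following observation.

\begin{lemma}\label{l:rec}
Suppose that $h$ is tame and that $\Argmin h=\varnothing$. Then the following hold:
\begin{enumerate}
\item\label{i:rec1} The sequences $\scal{u_n}\ub$ and $\scal{x_n}\ub$ are increasing, and $\scal{x_n}\ub\le\scal{u_n}\ub$.
\item\label{i:rec2} If $(r_n)$ increases to $+\infty$, $u_n/r_n\to\ub$, and $\varliminf\scal{x_n}\ub/r_n\ge1$, then $x_n/r_n\to\ub$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{i:rec1}: Apply \eqref{e:key} to $y_n$ and $p(\mu)$, cancel the terms $r(\mu)^2$, divide by $r(\mu)$, and let $\mu\to+\infty$. Since $h\circ p$ is decreasing, we get $\scal{z_n-y_n}\ub\ge0$. The claims follow by induction from Lemma~\ref{l:one}\ref{i:one1} and $u_0=x_0$.

\ref{i:rec2}: We have $\norm{x_n}\le\max_{k\le n}\norm{u_k}\le(1+o(1))r_n$. Now expand $\norm{x_n/r_n-\ub}^2$.
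\end{proof}

\begin{proof}[Proof of \eqref{e:goal} when $\rho>0$ and $\delta=0$]
Here $\kappa=\rho$, and \eqref{e:inQ} is available. Lemmas~\ref{l:tau} and~\ref{l:tame} give
\begin{equation}\label{e:incr0}
\begin{gathered}
p_{n+1}-p_n=\rho t_nr_n(\ub+o(1)),\qquad r_{n+1}-r_n\sim\rho t_nr_n,\qquad h(p_n)-h(p_{n+1})\sim\rho t_ne_n,\\
\omega_ne_n\sim\rho t_nr_n^2,\qquad m_{n+1}e_n=o(r_n^2).
\end{gathered}
\end{equation}
Put $S_n\coloneqq m_ne_nH_n+\frac12\norm{u_n-p_n}^2$ and $J_n\coloneqq\scal{u_{n+1}-x_n}\ub/r_n$. By Lemma~\ref{l:rec}\ref{i:rec1}, $J_n\ge0$. Inequality \eqref{e:lyap} with $w=p_n$ yields
\begin{align*}
S_{n+1}-S_n&\le-\omega_ne_nH_n+m_{n+1}\big(h(p_n)-h(p_{n+1})\big)
+\scal{p_{n+1}-p_n}{\tfrac12(p_n+p_{n+1})-u_{n+1}}\\
&=-\rho t_nr_n^2\big(H_n-1+\scal{u_{n+1}}\ub/r_n+o(1)\big)\\
&=-\rho t_nr_n^2\big(D_n+J_n+o(1)\big).
\end{align*}
Since $2\rho t_nr_n^2\sim r_{n+1}^2-r_n^2$ and $m_ne_nH_n=o(r_n^2)$, summation gives
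\begin{equation}\label{e:sum0}
\tfrac12\norm{u_n-p_n}^2+\rho\sum_{k<n}t_kr_k^2(D_k+J_k)=o(r_n^2).
\end{equation}
In particular, $u_n/r_n\to\ub$.

Suppose that $\scal{x_n}\ub\le(1-2s)r_n$ for some $s\in\left]0,1/2\right[$ and infinitely many $n$. For such $n$, consider the indices $k<n$ with $r_k\ge(1-s)r_n$. For them, $r_kJ_k\ge\scal{u_{k+1}-x_n}\ub\ge(s-o(1))r_n$. By \eqref{e:incr0}, the sum of $\rho t_kr_k$ over these indices is $(s+o(1))r_n$. This contradicts \eqref{e:sum0}. Hence Lemma~\ref{l:rec}\ref{i:rec2} gives $x_n/r_n\to\ub$.

It follows that $H_n=D_n+o(1)$. So $\varliminf H_n\ge0$ and, by \eqref{e:sum0}, $\sum_{k<n}t_{k+1}r_k^2|H_k|=o(r_n^2)$. Fix $\Lambda>1$ and put $X_n\coloneqq\mu_n(\sigma_n-h(p_n))_+$. Since $\delta_n\to0$, Lemma~\ref{l:one}\ref{i:one3} applies with $s=\Lambda t_{n+1}$ for large $n$. Subtract $h(p_{n+1})$ from that inequality, multiply by $\mu_{n+1}=\mu_n/(1-t_{n+1})$, and use \eqref{e:incr0}. For large $n$, we obtain
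\[
X_{n+1}\le\big(1-(\Lambda-1)t_{n+1}\big)X_n+2t_{n+1}r_n^2\big(\Lambda|H_n|+1\big).
\]
As $(r_n)$ is increasing, $Y_n\coloneqq\big(X_n-2r_n^2/(\Lambda-1)\big)_+$ satisfies $Y_{n+1}\le Y_n+2\Lambda t_{n+1}r_n^2|H_n|$. Hence $Y_n=o(r_n^2)$, and $\varlimsup H_n\le\varlimsup X_n/r_n^2\le2/(\Lambda-1)$. Letting $\Lambda\to+\infty$, we conclude that $H_n\to0$.
\end{proof}

\section{}\label{app:rho}
\begin{proof}[Proof of Theorem~\ref{t:main} when $\rho=0$]
Only \ref{i:main1} has to be proved. By Lemma~\ref{l:tame}\ref{i:tame3}, we may assume that $\inf h=0$. Recall that $r(s\mu)\sim r(\mu)$ for every $s>0$.

Let $s\in\left]0,1\right[$. By Lemma~\ref{l:path}\ref{i:path1} and~\ref{i:path2}, and by Proposition~\ref{p:apriori},
\[
\scal{p(s\lambda_n)}{x_n-p(s\lambda_n)}\ge-s\lambda_n\big(h(x_n)-h(p(\lambda_n))\big)\ge-CsR_n^2.
\]
Dividing by $r(\lambda_n)^2$, we get $\varliminf\scal{x_n}\ub/r(\lambda_n)\ge1-Cs$. Since $s$ is arbitrary, Lemma~\ref{l:rec}\ref{i:rec1} gives
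\begin{equation}\label{e:lower}
\scal{u_n}\ub\ge\scal{x_n}\ub\ge(1-o(1))r(\lambda_n).
\end{equation}
Now fix $\Lambda\ge1$. Put $p_n\coloneqq p(\Lambda\lambda_n)$, $r_n\coloneqq\norm{p_n}\sim r(\lambda_n)$, and $S_n\coloneqq m_nh(x_n)+\frac12\norm{u_n-p_n}^2$. Since $h\ge0$, inequality \eqref{e:lyap} with $w=p_{n+1}$ gives
\[
S_{n+1}-S_n\le(\lambda_{n+1}-\lambda_n)h(p_{n+1})+\scal{p_{n+1}-p_n}{\tfrac12(p_n+p_{n+1})-u_n}.
\]
By Lemma~\ref{l:path}, the function $s\mapsto s\varphi(\Lambda s)$ has the decreasing derivative $h(p(\Lambda s))$. So the first term on the right is at most $\lambda_{n+1}\varphi(\Lambda\lambda_{n+1})-\lambda_n\varphi(\Lambda\lambda_n)$. By Lemma~\ref{l:tame}\ref{i:tame1}, $p_{n+1}-p_n=(r_{n+1}-r_n)(\ub+o(1))$. In view of \eqref{e:lower} and $\norm{u_n}=O(r_n)$, the second term is at most $o(r_n)(r_{n+1}-r_n)$. Summing and using Lemma~\ref{l:tame}\ref{i:tame4}, we obtain
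\[
\tfrac12\norm{u_n-p_n}^2\le S_n\le\lambda_n\varphi(\Lambda\lambda_n)+o(r_n^2)=\Big(\frac1{2\Lambda}+o(1)\Big)r_n^2.
\]
Thus $\varlimsup\norm{u_n/r(\lambda_n)-\ub}^2\le1/\Lambda$ for every $\Lambda\ge1$, and so $u_n/r(\lambda_n)\to\ub$. By \eqref{e:lower} and Lemma~\ref{l:rec}\ref{i:rec2}, $x_n/r(\lambda_n)\to\ub$.
\end{proof}

\end{document}
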